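\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\one}{\mathbf{1}}

\title{\bf A Short Proof of the Maximin Property of Screening Designs with Nominal Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-factor-at-a-time design for a nominal factor must decide how often to compare each pair of levels. The main theorem of Song and Joseph (2026) says that the most even allocation maximizes the worst-case screening sensitivity under a latent variable model, and they base it on Schur-concavity. We prove that equal allocation is optimal with a single inequality, obtained by relabeling the levels at random. The argument covers the Brownian and Gaussian process models together and needs no condition on the correlation function. When the counts must be integers and cannot all be equal, the theorem needs a correction. We prove it for factors with at most three levels, determine exactly when it holds in the Brownian model, and give a six-level example in which none of the most even allocations is optimal.
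\end{abstract}

\section{Introduction} \label{sec:intro}

Expensive simulators and learning algorithms often have nominal inputs, such as a material or a choice of solver. A simple way to learn whether such an input matters is to run the model twice, changing only that input. With more than two levels, the experimenter must divide a small budget of these comparisons among the pairs of levels, without knowing which levels behave alike. This article gives a short justification for dividing the budget equally.

One-factor-at-a-time (OFAT) screening of computer models goes back to \citet{Morris1991}. For continuous factors, \citet{Xiao2023} introduced maximum OFAT (MOFAT) designs, which maximize the expected squared change in the response. \citet{Song2026} carried this criterion over to nominal factors. They represent the levels by unknown points in a plane, as in \citet{Zhang2020}, and judge a design by its least favorable configuration of points. Their Theorem~1 identifies the best allocation as the one majorized by every other allocation.

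According to their main text, the proof rests on Schur-concavity of the criterion; the details are in a supplement that we have not seen. Schur-concavity, however, requires symmetry under all permutations of the \emph{pairs} of levels, whereas the model is symmetric only under permutations of the \emph{levels}. These two symmetries differ from four levels onward, and the criterion is then not Schur-concave in general.

Here we use the symmetry of the levels directly. One averaging step proves that equal allocation is optimal, with no appeal to concavity or to theorems about majorization. Averaging over a group is a classical device in design theory \citep{Kiefer1975}, and its use for minimax problems by \citet{Wu1981} and \citet{Li1983} is the closest precedent for our argument.

We also settle how far the statement can be taken. It is true for real-valued allocations, for integer allocations whenever equal counts are possible, and for all budgets when there are at most three levels. As a claim about integer allocations for all budgets and all numbers of levels it is false, so for that version we give counterexamples. A similar caution is familiar for block designs, where \citet[Section~3.3]{Bailey2011} observe that nearly equal concurrences need not make a design good.

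Section~\ref{sec:background} sets up the problem, and Section~\ref{sec:main} presents the optimality theorem. Section~\ref{sec:integer} treats budgets that cannot be divided equally, and Section~\ref{sec:conclusion} closes with some remarks. Complete proofs follow in the supplementary materials.

\section{Background: the maximin problem for nominal factors} \label{sec:background}

\subsection{Latent variable criterion}

Consider a factor with levels $1,\dots,m$, where $m\ge2$, and a budget of $l\ge1$ OFAT comparisons. There are $N=\binom m2$ pairs $e=\{s,t\}$ of levels, and the design spends $w(e)$ comparisons on the pair $e$. Level $s$ has a latent position $\z_s\in\mathbb R^2$, and $d_\z(e)=\|\z_s-\z_t\|$. We use the ordinary Euclidean norm, since coordinate weights can be absorbed by rescaling the axes. For constants $0<c<C$, the configuration $\z=(\z_1,\dots,\z_m)$ is known only to lie in
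\[
\mathcal Z=\Big\{\z : c\le \sum_e d_\z(e)\le C\Big\}.
\]

A comparison at latent distance $d$ has expected squared response difference $\sigma^2d$ under the Brownian model. Under a zero-mean Gaussian process (GP) with variance $\sigma^2$ and correlation function $R$, this expectation is $2\sigma^2\{1-R(d)\}$. Up to a positive constant, the criterion of \citet{Song2026} is therefore
\begin{equation} \label{eqn:criterion}
F(\w)=\inf_{\z\in\mathcal Z}\sum_e w(e)\,g(d_\z(e)),
\qquad
g(d)=\begin{cases} d & \text{(Brownian)},\\ 1-R(d) & \text{(GP)}.\end{cases}
\end{equation}
Equivalently, $F(\w)=\inf_{\x\in\mathcal X}\w'\x$, where $\mathcal X$ is the set of vectors $\big(g(d_\z(e))\big)_e$ with $\z\in\mathcal Z$.

\subsection{Most even allocations}

A vector is \emph{majorized} by another with the same total if, for every $j$, the sum of its $j$ largest entries is at most the corresponding sum for the other. Which allocations are majorized by all others depends on whether fractions are allowed. Write $l=qN+r$ with integers $q\ge0$ and $0\le r<N$.

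\begin{definition}
An allocation is a nonnegative vector $\w\in\mathbb R^N$ with total $l$. The equal allocation is $\bar\w=(l/N)\one$. A count vector is an allocation with integer entries. It is nearly equal if $r$ of its entries are $q+1$ and the rest are $q$.
\end{definition}

In any allocation, the $j$ largest entries sum to at least $jl/N$. Hence $\bar\w$ is the unique allocation majorized by all others. In a count vector, they sum to at least $jq+\min(j,r)$, because either all of them are at least $q+1$ or all the remaining entries are at most $q$. Hence the count vectors majorized by all other count vectors are exactly the nearly equal ones. There is just one of these, namely $\bar\w$, when $N$ divides $l$, and there are several otherwise.

\section{Optimality of equal allocation} \label{sec:main}

Suppose that the labels of the latent points are shuffled at random. The configuration stays in $\mathcal Z$, and each comparison in the design becomes a comparison of a uniformly chosen pair of points. On average, then, every allocation performs exactly as $\bar\w$ does, and its worst case can be no better than this average. This observation is the whole proof of part~(a) below.

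\begin{theorem} \label{thm:main}
Let $F$ be given by \eqref{eqn:criterion}, for the Brownian model or for a GP with any correlation function $R$.
\begin{enumerate}
\item[(a)] The equal allocation maximizes $F$ over all allocations. In particular, it is an optimal count vector whenever $N$ divides $l$.
\item[(b)] In the Brownian model, it is the only maximizer.
\item[(c)] If $m\le3$, then for every $l$ each nearly equal count vector maximizes $F$ over all count vectors. The same holds for every $m$ if the distances in \eqref{eqn:criterion} are allowed to be arbitrary nonnegative numbers with total in $[c,C]$.
\end{enumerate}
\end{theorem}

The proof is in Section~S1 and relies on no other result. It does not need $R$ to be nonnegative or decreasing, as \citet{Song2026} assume. The last sentence of part~(c) shows that their integer statement holds in full once the distances are no longer required to come from a configuration of points.

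\section{Budgets that cannot be divided equally} \label{sec:integer}

This section explains why the restrictions in Theorem~\ref{thm:main} cannot simply be dropped. Nothing in it is needed to prove that theorem.

\subsection{Evaluation of the criterion}

For a nonempty proper subset $S$ of the levels, the \emph{cut} $\partial S$ is the set of pairs with exactly one level in $S$. It contains $n_S=|S|(m-|S|)$ pairs. For any $\h\in\mathbb R^N$, write
\[
h(\partial S)=\sum_{e\in\partial S}h(e),\qquad \phi(\h)=\min_S\frac{h(\partial S)}{n_S}.
\]
When $g$ is concave, a least favorable configuration gathers the levels at just two points.

\begin{proposition} \label{prop:cut}
If $g$ is concave and nondecreasing on $[0,\infty)$ with $g(0)=0$, then every allocation satisfies
\[
F(\w)=\min_S\, w(\partial S)\,g(c/n_S).
\]
In particular, $F(\w)=c\,\phi(\w)$ in the Brownian model.
\end{proposition}

The Brownian case is the well-known description of the sparsest cut of a graph through $\ell_1$ metrics \citep{Avis1991,Linial1995}. Our proof is the standard one, followed by Jensen's inequality. The proposition also covers the exponential correlation $R(d)=e^{-d/\theta}$.

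\begin{table}[tb]
\centering
\caption{Two nearly equal designs with $m=l=6$. Each base level is compared with the changed level below it.}
\label{tab:example}
\begin{tabular}{lcc}
\toprule
 & Hexagon & Two triangles\\
\midrule
Base level & $1\ 2\ 3\ 4\ 5\ 6$ & $1\ 2\ 3\ 4\ 5\ 6$\\
Changed level & $2\ 3\ 4\ 5\ 6\ 1$ & $2\ 3\ 1\ 5\ 6\ 4$\\
Brownian value of $F$ & $2c/9$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:example} shows two designs that both have the OFAT, uniformity, and majorization properties required by \citet{Song2026}. The second never compares a level in $\{1,2,3\}$ with a level in $\{4,5,6\}$, so its value is zero in every model. The two count vectors are rearrangements of each other, so $F$ is not Schur-concave.

The same example works for every decreasing $R$ with $R(d)<1$ for $d>0$, including the squared exponential. Indeed, some two levels are at distance at least $c/15$, and they are joined by at most three sides of the hexagon. The hexagon therefore has value at least $1-R(c/45)>0$.

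Proposition~\ref{prop:cut} also shows why uniqueness is claimed only in the Brownian model. Take $m=4$ and $l=18$, and give count $4$ to $\{1,2\}$ and $\{3,4\}$, count $3$ to $\{1,3\}$ and $\{2,4\}$, and count $2$ to the other two pairs. For the exponential correlation, this vector has value $\min\{9g(c/3),10g(c/4)\}$, while $\bar\w$ has value $\min\{9g(c/3),12g(c/4)\}$. Both equal $9g(c/3)$ when $\theta$ is small.

\subsection{Optimality of nearly equal counts}

In the Brownian model, we can list all the budgets for which the majorization property guarantees an optimal design.

\begin{proposition} \label{prop:range}
In the Brownian model, every nearly equal count vector maximizes $F$ over count vectors if and only if $r\le m-2$ or $r=N-1$.
\end{proposition}

For the remaining budgets, one might hope that at least one nearly equal vector is optimal. This can fail too.

\begin{proposition} \label{prop:counter}
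Let $m=6$ and $l=22$. Let $\w^*$ give count $0$ to $\{1,2\}$, count $2$ to the eight pairs between $\{1,2\}$ and $\{3,4,5,6\}$, and count $1$ to the six pairs within $\{3,4,5,6\}$. In the Brownian model, $F(\w^*)=4c/3$, while every nearly equal count vector has value at most $5c/4$. The vector $\w^*$ is also strictly better than every nearly equal count vector for the GP with $R(d)=e^{-d/\theta}$ and $\theta\ge2c$.
\end{proposition}

Thus a design that omits a pair altogether can beat all the most even designs, although the budget would allow every pair to be compared.

\section{Conclusion} \label{sec:conclusion}

The maximin property of equal allocation follows from the interchangeability of the levels alone. It holds exactly for integer designs whenever $\binom m2$ divides the budget. Nearly equal counts are optimal for every budget when $m\le3$, which covers the nominal factors in the borehole and hyperparameter examples of \citet{Song2026}. With more levels, it matters which pairs receive the extra comparisons.

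Two questions are left open for $m\ge4$ and $r\ne0$. We have not described the optimal count vectors outside the range of Proposition~\ref{prop:range}, and we have no analogue of that proposition for a general correlation function.

\bigskip
\begin{center}
{\Large\bf Supplementary Materials}
\end{center}

\subsection*{S1\quad Proof of Theorem~\ref{thm:main}}

\textbf{(a)} Fix an allocation $\w$ and a vector $\x\in\mathcal X$. Let $\pi$ be a uniformly random permutation of the levels, and put $x^\pi(\{s,t\})=x(\{\pi(s),\pi(t)\})$. Relabeling the latent points preserves their total distance, so $\x^\pi\in\mathcal X$. Since $\{\pi(s),\pi(t)\}$ is uniform over the $N$ pairs,
\[
F(\w)\ \le\ \mathbb E[\w'\x^\pi]\ =\ \sum_e w(e)\cdot\frac1N\sum_f x(f)\ =\ \bar\w'\x .
\]
Taking the infimum over $\x$ gives $F(\w)\le F(\bar\w)$.

\medskip\noindent
\textbf{(b)} There is only one allocation when $m=2$, so let $m\ge3$. Let $\w$ be a maximizer, so that $F(\w)=F(\bar\w)=cl/N$, and put $\h=\w-\bar\w$. Place the levels of $S$ at one point and the others at a second point, at distance $c/n_S$. This configuration lies in $\mathcal Z$, so $c\,w(\partial S)/n_S\ge cl/N$, that is, $h(\partial S)\ge0$. The $m$ numbers $h(\partial\{s\})$ sum to $2\sum_e h(e)=0$, so they all vanish. Hence
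\[
0\le h(\partial\{s,t\})=h(\partial\{s\})+h(\partial\{t\})-2h(\{s,t\})=-2h(\{s,t\}).
\]
The entries of $\h$ are thus nonpositive with total zero, and $\h=\mathbf 0$.

\medskip\noindent
\textbf{(c)} In both settings, $\mathcal X$ is closed under swapping any two coordinates. This is immediate for arbitrary distances and vacuous for $m=2$. For $m=3$, exchanging the levels $t$ and $u$ swaps $\{s,t\}$ with $\{s,u\}$ and fixes $\{t,u\}$.

We use the classical unit transfer of Muirhead \citep[see][]{Marshall2011}. Suppose that a count vector has $w(e)\ge w(f)+2$, and form $\mathbf v$ by moving one unit from $e$ to $f$. For $\x\in\mathcal X$, let $\tilde\x$ be $\x$ with coordinates $e$ and $f$ swapped. With $\lambda=1/\{w(e)-w(f)\}\in(0,1)$,
\[
\mathbf v'\x=(1-\lambda)\,\w'\x+\lambda\,\w'\tilde\x\ \ge\ F(\w),
\]
so $F(\mathbf v)\ge F(\w)$. Each move lowers $\sum_e w(e)^2$, so repeated moves end at a nearly equal vector. All nearly equal vectors are rearrangements of one another, and so they have the same value. \qed

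\subsection*{S2\quad Proof of Proposition~\ref{prop:cut}}

The two-point configurations in S1(b) give $F(\w)\le w(\partial S)\,g(c/n_S)$ for every $S$.

For the reverse inequality, let $K$ be the cone of nonnegative combinations of the indicator vectors $\one_{\partial S}$. It is finitely generated, hence closed. For points on a line, each distance is the sum of the gaps between consecutive points that it spans, and the pairs spanning a given gap form a cut. The distance vector of points on a line therefore lies in $K$. In the plane,
\[
\|\mathbf u\|=\frac14\int_0^{2\pi}|u_1\cos\alpha+u_2\sin\alpha|\,d\alpha ,
\]
so $d_\z$ is an integral of such vectors and also lies in $K$.

Now let $\z\in\mathcal Z$ and $T=\sum_e d_\z(e)\ge c$. We may write $d_\z=\sum_S p_S\,(T/n_S)\one_{\partial S}$ with all $p_S\ge0$, and summing the coordinates shows that $\sum_S p_S=1$. By concavity, monotonicity, and $g(0)=0$,
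\[
g(d_\z(e))\ \ge\ \sum_S p_S\,g(c/n_S)\,\one_{\partial S}(e).
\]
Multiplying by $w(e)$ and summing over $e$ gives
\[
\sum_e w(e)\,g(d_\z(e))\ \ge\ \sum_S p_S\,w(\partial S)\,g(c/n_S)\ \ge\ \min_S\, w(\partial S)\,g(c/n_S),
\]
as required. \qed

\subsection*{S3\quad Proof of Proposition~\ref{prop:range}}

Write a count vector as $\w=q\one+\h$, where $\h$ has total $r$ and integer entries, possibly negative. By Proposition~\ref{prop:cut}, $F(\w)=c\{q+\phi(\h)\}$. The vector $\w$ is nearly equal exactly when $\h=\one_G$ is the edge indicator of a simple graph $G$ on the levels with $r$ edges.

\medskip\noindent
\emph{Case 1: $r\le m-2$.} Since $\phi(\one_G)\ge0$, it suffices to show that $\phi(\h)\le0$ for every $\h$. Start with each level in its own class. As long as the entries of $\h$ between some two classes have a positive sum, merge those two classes. Each such sum is at least $1$. If the process reached a single class, each pair would have been counted in exactly one of the $m-1$ merges, giving $r\ge m-1$. So the process stops with at least two classes, and any final class $S$ has $h(\partial S)\le0$.

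\medskip\noindent
\emph{Case 2: $r=N-1$.} The $m$ integers $h(\partial\{s\})$ sum to $m(m-1)-2$, so one of them is at most $m-2$. Thus $\phi(\h)\le1-1/(m-1)$. A graph $G$ with $N-1$ edges contains at least $n_S-1$ pairs of each cut, and $n_S\ge m-1$. Hence $\one_G$ attains this bound.

\medskip\noindent
\emph{Case 3: $m-1\le r\le N-2$.} Here $m\ge4$, and it suffices to find two graphs with $r$ edges and different values of $\phi$. If $r\le N-(m-1)$, there is such a graph with an isolated vertex, for which $\phi=0$, and a connected one, for which $\phi>0$.

Otherwise $j=N-r$ satisfies $2\le j\le m-2$. Deleting $j$ edges at one vertex of the complete graph gives $\phi\le1-j/(m-1)$. Now delete instead $j$ edges of which two are disjoint. A cut with a single vertex on one side loses at most $j-1$ of its $m-1$ edges. Every other cut loses at most $j$ edges and has $n_S\ge2(m-2)>m-1$. This graph therefore has $\phi>1-j/(m-1)$. \qed

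\subsection*{S4\quad Proof of Proposition~\ref{prop:counter}}

Here $N=15$, $q=1$, and $r=7$. The vector $\h=\w^*-\one$ equals $-1$ on $\{1,2\}$, equals $1$ between $\{1,2\}$ and $\{3,4,5,6\}$, and vanishes elsewhere. Replacing $S$ by its complement if necessary, assume that $2\notin S$, and let $a=|S\cap\{3,4,5,6\}|$. If $1\notin S$, then $a\ge1$ and $h(\partial S)/n_S=2a/\{a(6-a)\}\ge2/5$. If $1\in S$, then $h(\partial S)=(4-a)+a-1=3$ and $n_S\le9$, with equality at $a=2$. Hence $\phi(\h)=1/3$ and $\phi(\w^*)=4/3$.

Suppose that a simple graph $G$ with six vertices and seven edges had $\phi(\one_G)>1/4$. A vertex of degree at most $1$ would give a cut of ratio at most $1/5$, so all degrees are at least $2$. The degrees sum to $14$, so at least four vertices have degree exactly $2$. No two of these are adjacent, since such a pair would give a cut of ratio $2/8$. They therefore meet at least eight distinct edges, a contradiction. Every nearly equal $\w$ thus has $\phi(\w)\le5/4$, and the Brownian claim follows from Proposition~\ref{prop:cut}.

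For the exponential correlation with $\theta\ge2c$, each number $u=c/(\theta n_S)$ is at most $1/10$, so $\frac{19}{20}u\le u-u^2/2\le1-e^{-u}\le u$. For every nearly equal $\w$, Proposition~\ref{prop:cut} now gives
\[
F(\w^*)\ \ge\ \frac{19}{20}\cdot\frac{4c}{3\theta}\ =\ \frac{19c}{15\theta}\ >\ \frac{5c}{4\theta}\ \ge\ F(\w),
\]
which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Avis and Deza(1991)]{Avis1991}
Avis, D. and Deza, M. (1991). The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. \emph{Networks}, 21, 595--617.

\bibitem[Bailey and Cameron(2011)]{Bailey2011}
Bailey, R. A. and Cameron, P. J. (2011). Using graphs to find the best block designs. arXiv:1111.3768.

\bibitem[Kiefer(1975)]{Kiefer1975}
Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In J. N. Srivastava (Ed.), \emph{A Survey of Statistical Design and Linear Models}, 333--353. North-Holland.

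\bibitem[Li(1983)]{Li1983}
Li, K.-C. (1983). Minimaxity for randomized designs: Some general results. \emph{Annals of Statistics}, 11, 225--239.

\bibitem[Linial et~al.(1995)]{Linial1995}
Linial, N., London, E. and Rabinovich, Y. (1995). The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 215--245.

\bibitem[Marshall et~al.(2011)]{Marshall2011}
Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of Majorization and Its Applications} (2nd ed.). Springer.

\bibitem[Morris(1991)]{Morris1991}
Morris, M. D. (1991). Factorial sampling plans for preliminary computational experiments. \emph{Technometrics}, 33, 161--174.

\bibitem[Song and Joseph(2026)]{Song2026}
Song, D. and Joseph, V. R. (2026). Efficient screening designs for expensive black-box models with qualitative and quantitative factors. arXiv:2609.02087.

\bibitem[Wu(1981)]{Wu1981}
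Wu, C. F. J. (1981). On the robustness and efficiency of some randomized designs. \emph{Annals of Statistics}, 9, 1168--1177.

\bibitem[Xiao et~al.(2023)]{Xiao2023}
Xiao, Q., Joseph, V. R. and Ray, D. M. (2023). Maximum one-factor-at-a-time designs for screening in computer experiments. \emph{Technometrics}, 65, 220--230.

\bibitem[Zhang et~al.(2020)]{Zhang2020}
Zhang, Y., Tao, S., Chen, W. and Apley, D. W. (2020). A latent variable approach to Gaussian process modeling with qualitative and quantitative factors. \emph{Technometrics}, 62, 291--302.

\end{thebibliography}

\end{document}
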